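\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vp}{\mathrm{vp}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Strict sub-Gaussianity and the Lee--Yang property\\ for Voronoi cells of flow lattices}
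\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
We study uniform and truncated exponential random vectors on the Voronoi cell of the lattice of integer flows of an arbitrary weighted graph. Up to affine maps, these cells include boxes, the zonotopes of all planar graphs, and the Voronoi cells of the lattices $A_n$ and $A_m\otimes A_n$. We show that the moment generating function is an explicit determinant, and that in the uniform case its zeros are purely imaginary in every real direction (the Lee--Yang property). The uniform distribution is therefore strictly sub-Gaussian, with an optimal variance proxy in closed form. For a truncated exponential vector we obtain a matrix variance proxy that is optimal in the direction of the rate, and strict sub-Gaussianity holds only at rate zero. Conversely, a polytope with the Lee--Yang property is a zonotope, and a lattice with a zonotopal Voronoi cell and rationally independent edge parameters has the property if and only if it is a flow lattice.

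\section{Introduction}

The optimal variance proxy is the best constant in the Gaussian bound on a moment generating function, and it determines what the Chernoff method yields in Gaussian form. It is known for a short list of laws, among them the Bernoulli \citep{KS}, beta \citep{MA} and triangular \citep{AMN} distributions. We use the following vector version.

\begin{definition}\label{def:sg}
A positive semidefinite operator $\Sigma$ is a \emph{variance proxy} for a random vector $X$ in a Euclidean space if
\begin{equation}\label{eq:sg}
\E\big[\exp\ip{\theta}{X-\E[X]}\big]\leq \exp\big(\tfrac12\ip{\theta}{\Sigma\theta}\big)\quad\text{for all }\theta .
\end{equation}
Every proxy satisfies $\Sigma\succeq\Cov[X]$, and $X$ is \emph{strictly} sub-Gaussian if $\Cov[X]$ is itself a proxy. The least $s^2$ for which $s^2\Id$ is a proxy is the \textbf{optimal variance proxy} $\|X\|_\vp^2$.
\end{definition}

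\noindent\textbf{Truncated random vectors.}
For a convex body $K$ and a rate vector $h$, let $X_h$ have density proportional to $e^{\ip{h}{x}}\boldsymbol 1_K(x)$. Thus $X_0$ is uniform on $K$, and $X_h$ is an exponential distribution truncated to $K$. For an interval, \citet{BMA} computed $\|X_h\|_\vp^2$ and showed that it exceeds the variance when $h\neq0$. They also proved that a Gaussian variable truncated to an interval is strictly sub-Gaussian exactly when it is symmetric, and they asked about multivariate truncations.

In higher dimension symmetry is far from sufficient. On the unit ball of $\ell_1^4$, a coordinate of $X_0$ has kurtosis $45/14>3$, which rules out strict sub-Gaussianity. On the unit ball of $\ell_1^n$, the standardized coordinate tends to a Laplace variable, so the ratio of proxy to variance is unbounded. The first multivariate question is therefore which sets behave like an interval.

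Even up to universal constants, this is the problem of identifying the $\psi_2$-bodies of convex geometry. The known classes come mainly from uniform convexity or from a product-like structure \citep{BGMN,KM}. For zonotopes, which are Minkowski sums of intervals, \citet{Paouris} proved the existence of one sub-Gaussian direction. The standard route to the exact constant is the following property \citep{Newman,BCG}.

\begin{definition}
A convex body $K$ has the \emph{Lee--Yang property} if $\int_K e^{t\ip{\theta}{x}}\,dx\neq0$ for every real vector $\theta$ and every $t\in\C$ with $\re t\neq0$.
\end{definition}

The property is invariant under invertible affine maps. Its classical examples are ellipsoids, centrally symmetric bodies of dimension at most two \citep[by a theorem of][]{Polya}, and products of these.
\medskip

\noindent\textbf{Contributions.}
We show that every weighted graph provides such a body, namely the Voronoi cell of its lattice of integer flows. We compute the moment generating function of the cell as a determinant (Theorem~\ref{thm:mgf}). We deduce the Lee--Yang property, strict sub-Gaussianity of $X_0$, and a matrix variance proxy for $X_h$ that is optimal in the direction $h$ (Theorem~\ref{thm:proxy}). The graph with one vertex and one loop gives back the truncated exponential formula of \citet{BMA}. The uniform law on a Voronoi cell is also the error law of dithered lattice quantization \citep{Zamir}, so the results give the exact sub-Gaussian constant of that error for flow lattices.

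We then prove a converse (Theorem~\ref{thm:converse} and Corollary~\ref{cor:lattice}). A Voronoi cell with the Lee--Yang property must be a zonotope. If its edge parameters are rationally independent, the lattice must be a flow lattice. Flow lattices are the period lattices of tropical curves, and recognizing them is the tropical Schottky problem \citep{BMV}. For generic parameters, they are thus characterized by the zeros of a moment generating function.
\medskip

\noindent\textbf{Earlier work on these cells.}
The cells were described by \citet{BHN}. Their tiling by rooted spanning trees appears in \citet{dJS}, following \citet{ABKS}. \citet{dJS} used it to compute $\E[\|X_0\|^2]$. For an Eulerian digraph with unit lengths and a constant flow, our determinant is the polynomial of \citet{MS}, whose relation to slices of zonotopes is developed by \citet{KMP} after work of Li and Postnikov. The main new step here is that subdividing the edges leaves the cell unchanged, and in the limit turns the determinant into that of a skew-symmetric pencil which is \emph{linear} in $\theta$.
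\medskip

\noindent\textbf{Outline.}
Section~\ref{sec:mgf} computes the moment generating function, Section~\ref{sec:proxy} derives the variance proxies, and Section~\ref{sec:converse} treats the converse. Section~\ref{sec:future} lists what remains open. Technical lemmas are proved in Appendices~\ref{app:flow} and~\ref{app:converse}.

\section{Uniform random vectors on flow zonotopes}\label{sec:mgf}

Let $G=(V,E)$ be a finite connected graph, with loops and multiple edges allowed, and suppose that $n\coloneqq|E|-|V|+1\geq1$. Each edge $e$ has a length $\ell_e>0$ and a reference orientation from $e^-$ to $e^+$. Equip $\R^E$ with the inner product $\ip{x}{y}=\sum_e\ell_ex_ey_e$. The space of \emph{flows}
\[
H=\Big\{\theta\in\R^E:\ \sum_{e:\,e^+=u}\theta_e=\sum_{e:\,e^-=u}\theta_e\ \text{ for all }u\in V\Big\}
\]
has dimension $n$, and $H\cap\Z^E$ is the \emph{flow lattice}. If $P$ is the orthogonal projection onto $H$, the Voronoi cell of this lattice is \citep{BHN,dJS}
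\[
Z_G=P\big([-\tfrac12,\tfrac12]^E\big).
\]
A \emph{flow zonotope} is an invertible affine image of some $Z_G$. Here are examples.
\begin{itemize}
\item One vertex with $n$ loops gives the boxes.
\item Two vertices joined by $n+1$ unit edges give the Voronoi cell of $A_n$. This is the set of samples of size $n+1$ with mean zero and range at most one.
\item The complete bipartite graph $K_{a,b}$ with unit lengths gives $A_{a-1}\otimes A_{b-1}$, the lattice of integer $a\times b$ tables with zero margins.
\item The zonotope generated by the weighted incidence vectors of a connected planar graph is a flow zonotope, because its potential differences are the flows of the dual graph.
\end{itemize}

Fix a root $o\in V$. Let $(\delta_u)_{u\neq o}$ be the standard basis of $\R^{V\setminus\{o\}}$, and set $\delta_o=0$ and $b_e=\delta_{e^+}-\delta_{e^-}$. For $\theta\in H$, put $\alpha_e=\ell_e\theta_e/2$ and
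\[
A_\theta=\sum_{e}\frac{\alpha_e\coth\alpha_e}{\ell_e}\,b_eb_e^\top,
\qquad
S_\theta=\sum_e\frac{\theta_e}{2}\big(\delta_{e^+}\delta_{e^-}^\top-\delta_{e^-}\delta_{e^+}^\top\big).
\]
Removable singularities are filled in by continuity, and an empty determinant equals $1$. The matrix $S_\theta$ is skew-symmetric. The matrix $A_0$ is the reduced Laplacian, which is positive definite, and $r_e\coloneqq b_e^\top A_0^{-1}b_e$ is the effective resistance between the ends of $e$.

\begin{theorem}\label{thm:mgf}
Let $X_0$ be uniform on $Z_G$. For every $\theta\in H$,
\begin{equation}\label{eq:mgf}
L(\theta)\coloneqq\E\big[e^{\ip{\theta}{X_0}}\big]=\frac{\det(A_\theta+S_\theta)}{\det A_0}\ \prod_{e\in E}\frac{\sinh\alpha_e}{\alpha_e}.
\end{equation}
In particular,
\begin{equation}\label{eq:var}
\Var[\ip{\theta}{X_0}]=\frac1{12}\sum_{e\in E}\ell_e(\ell_e+2r_e)\,\theta_e^2-\tr\big[(A_0^{-1}S_\theta)^2\big].
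\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:mgf}]
For a spanning tree $T$ and $e\in T$, let $\varepsilon_e(T)=1$ if $e$ points towards $o$ along $T$, and $\varepsilon_e(T)=-1$ otherwise. Define a face of the cube by
\[
C_T=\big\{s\in[-\tfrac12,\tfrac12]^E:\ s_e=\varepsilon_e(T)/2\text{ for all }e\in T\big\}.
\]
We use the tiling mentioned in the introduction. A short proof is included in Appendix~\ref{app:flow}.

\begin{lemma}\label{lem:tiling}
The parallelepipeds $P(C_T)$ cover $Z_G$ and have disjoint interiors. The volume of $P(C_T)$ is $\prod_{e\notin T}\ell_e$ times a positive constant independent of $T$.
\end{lemma}

Let $\pi(T)$ be the probability on spanning trees proportional to $\prod_{e\in T}\ell_e^{-1}$. Since $\ip{\theta}{Ps}=\ip{\theta}{s}=2\sum_e\alpha_es_e$, integration over the tiles gives
\begin{equation}\label{eq:trees}
L(\theta)=\sum_T\pi(T)\prod_{e\in T}e^{\varepsilon_e(T)\alpha_e}\prod_{e\notin T}\frac{\sinh\alpha_e}{\alpha_e}.
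\end{equation}

Recall the directed matrix-tree theorem \citep{Tutte48}. If the arcs $u\to u'$ of a digraph carry weights $w$, then the determinant of $\sum_{u\to u'}w\,\delta_u(\delta_u-\delta_{u'})^\top$ is the sum, over spanning trees directed towards $o$, of the product of their weights. Given numbers $x_e$, assign the weight $x_e+\theta_e/2$ to the arc $e^-\to e^+$ and $x_e-\theta_e/2$ to the reverse arc. The matrix becomes
\[
\sum_ex_eb_eb_e^\top+S_\theta+\sum_e\frac{\theta_e}2\big(\delta_{e^-}\delta_{e^-}^\top-\delta_{e^+}\delta_{e^+}^\top\big).
\]
The last sum vanishes because $\theta$ is a flow. Hence
\begin{equation}\label{eq:tutte}
\sum_T\prod_{e\in T}\Big(x_e+\varepsilon_e(T)\frac{\theta_e}2\Big)=\det\Big(\sum_ex_eb_eb_e^\top+S_\theta\Big).
\end{equation}
Taking $\theta=0$ and $x_e=1/\ell_e$ shows that the normalizing constant of $\pi$ is $\det A_0$. Moreover,
\[
\frac{e^{\pm\alpha_e}}{\ell_e}=\frac{\sinh\alpha_e}{\alpha_e}\Big(\frac{\alpha_e\coth\alpha_e}{\ell_e}\pm\frac{\theta_e}2\Big).
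\]
Substituting this in \eqref{eq:trees} and applying \eqref{eq:tutte} proves \eqref{eq:mgf}.

Finally, $\alpha\coth\alpha=1+\alpha^2/3+O(\alpha^4)$ and $\tr[A_0^{-1}S_\theta]=0$, so that
\[
\ln L(\theta)=\sum_e\Big(\frac{\alpha_e^2}{6}+\frac{\alpha_e^2r_e}{3\ell_e}\Big)-\frac12\tr\big[(A_0^{-1}S_\theta)^2\big]+O(\|\theta\|^3).
\]
This gives \eqref{eq:var}.
\end{proof}

The matrix $A_\theta$ depends nonlinearly on $\theta$. The next result removes this dependence.

\begin{proposition}\label{prop:skew}
There are linear maps $\theta\mapsto B^N_\theta$, $N\geq1$, from $H$ to spaces of real skew-symmetric matrices, such that
\[
\det(\Id+B^N_\theta)\longrightarrow L(\theta)\qquad(N\to\infty)
\]
uniformly on compact subsets of the complexification of $H$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:skew}]
Let $G_N$ be obtained by replacing each edge $e$ with a directed path of $N$ edges of length $\ell_e/N$. A flow on $G_N$ is constant along each path, so the flow spaces of $G$ and $G_N$ are isometric. Under this isometry, $Z_G$ and $Z_{G_N}$ have the same support function $\theta\mapsto\frac12\sum_e\ell_e|\theta_e|$. Therefore $L$ is also given by \eqref{eq:trees} written for $G_N$.

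In the rest of the proof, $A_0$, $S_\theta$, $\pi$ and $\alpha_e$ refer to $G_N$. Set $B^N_\theta=A_0^{-1/2}S_\theta A_0^{-1/2}$. By \eqref{eq:tutte}, with $x_e$ equal to the inverse length,
\begin{equation}\label{eq:linear}
\det(\Id+B^N_\theta)=\sum_T\pi(T)\prod_{e\in T}\big(1+\varepsilon_e(T)\alpha_e\big).
\end{equation}
Both \eqref{eq:trees} and \eqref{eq:linear} extend analytically to complex flows. On a compact set of these, $\alpha_e=O(1/N)$, and there are $N|E|$ edges. So the coefficient of $\pi(T)$ in either formula equals
\[
\exp\Big(\sum_{e\in T}\varepsilon_e(T)\alpha_e+O(1/N)\Big),
\]
uniformly in $T$, with a bounded exponent. The two averages therefore differ by $O(1/N)$.
\end{proof}

\section{Truncated exponential random vectors}\label{sec:proxy}

The moment generating function of $X_h$ is $L(h+\theta)/L(h)$. Its mean and covariance are thus the gradient and Hessian at $h$ of the logarithm of \eqref{eq:mgf}, and every quantity in our main result is explicit.

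\begin{theorem}\label{thm:proxy}
Let $K$ be a flow zonotope, and let $X_h$ have density proportional to $e^{\ip{h}{x}}\boldsymbol 1_K(x)$.
\begin{enumerate}
\item[(i)] The body $K$ has the Lee--Yang property, and $X_0$ is strictly sub-Gaussian.
\item[(ii)] For every $h$, the operator
\[
\Sigma_h\coloneqq\int_0^1\Cov[X_{sh}]\,ds
\]
is a variance proxy for $X_h$, and $\Cov[X_h]\preceq\Sigma_h\preceq\Cov[X_0]$.
\item[(iii)] This proxy is optimal in the direction of the rate:
\[
\|\ip{h}{X_h}\|_\vp^2=\ip{h}{\Sigma_hh}=\ip{h}{\E[X_h]-\E[X_0]}.
\]
For $h\neq0$, this number is strictly larger than $\Var[\ip{h}{X_h}]$.
\end{enumerate}
In particular, $X_h$ is strictly sub-Gaussian if and only if $h=0$.
\end{theorem}

For $K=[a,b]$ and $h=-\lambda$, part (iii) gives
\[
\|X_h\|_\vp^2=\frac{b-a}{2\lambda}\coth\frac{\lambda(b-a)}2-\frac1{\lambda^2},
\]
which is the formula of \citet{BMA}. As in that paper and in \citet{KS}, optimality comes from equality in \eqref{eq:sg} at the reflected point $\theta=-2h$.

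To prove the theorem it is enough to take $K=Z_G$. Indeed, if $K=MZ_G+m$, the vector with rate $h$ on $K$ is the image under $x\mapsto Mx+m$ of the vector with rate $M^*h$ on $Z_G$, and all the assertions transform accordingly.

\begin{proof}[Proof of Theorem~\ref{thm:proxy}]
Write $\Lambda=\ln L$ and $\Lambda_N(\theta)=\ln\det(\Id+B^N_\theta)$ for real flows $\theta$. The determinant is at least $1$, because the nonzero eigenvalues of a real skew-symmetric matrix form conjugate imaginary pairs. By Proposition~\ref{prop:skew} and Cauchy's estimates, $\Lambda_N\to\Lambda$ locally uniformly, together with all derivatives.
\smallskip

\noindent\textbf{Part (i).}
For real $\theta$, the zeros of $t\mapsto\det(\Id+tB^N_\theta)$ are purely imaginary. By Hurwitz's theorem, so are those of $t\mapsto L(t\theta)$. This function is even and of exponential type. Hadamard's theorem in the variable $t^2$ gives, as in \citet{Newman},
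\begin{equation}\label{eq:hadamard}
L(t\theta)=\prod_j\Big(1+\frac{t^2}{z_j^2}\Big),\qquad z_j>0,\qquad \sum_j\frac{2}{z_j^2}=\Var[\ip{\theta}{X_0}].
\end{equation}
The inequality $1+x\leq e^x$ now yields \eqref{eq:sg} with $\Sigma=\Cov[X_0]$.
\smallskip

\noindent\textbf{Part (ii).}
We need a matrix inequality, which is proved in Appendix~\ref{app:flow}.

\begin{lemma}\label{lem:matrix}
Let $B$ and $C$ be real skew-symmetric matrices of the same size, and for $s\in\R$ let $q_s=-\tr\big[((\Id+sB)^{-1}C)^2\big]$. Then $q_s\leq q_0$, and
\[
\ln\det(\Id+B+C)-\ln\det(\Id+B)-\tr\big[(\Id+B)^{-1}C\big]\leq\frac12\int_0^1q_s\,ds .
\]
\end{lemma}

Take $B=B^N_h$ and $C=B^N_\theta$. By linearity, $q_s=\ip{\theta}{\nabla^2\Lambda_N(sh)\theta}$, and the trace in the display is $\ip{\theta}{\nabla\Lambda_N(h)}$. Letting $N\to\infty$, we obtain $\Cov[X_{sh}]\preceq\Cov[X_0]$ and
\[
\Lambda(h+\theta)-\Lambda(h)-\ip{\theta}{\nabla\Lambda(h)}\leq\tfrac12\ip{\theta}{\Sigma_h\theta}.
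\]
The left side is $\ln\E[\exp\ip{\theta}{X_h-\E[X_h]}]$. So $\Sigma_h$ is a proxy, and in particular it dominates $\Cov[X_h]$.
\smallskip

\noindent\textbf{Part (iii).}
We have $\Sigma_hh=\nabla\Lambda(h)-\nabla\Lambda(0)=\E[X_h]$, since $\E[X_0]=0$. As $\Lambda$ is even, both sides of the last display equal $2\ip{h}{\E[X_h]}$ at $\theta=-2h$. No smaller proxy is therefore possible for $\ip{h}{X_h}$.

If $h\neq0$, the product \eqref{eq:hadamard} for $\theta=h$ is not empty. Differentiating its logarithm once and twice at $t=1$ gives
\[
\ip{h}{\E[X_h]}-\Var[\ip{h}{X_h}]=\sum_j\Big(\frac{2}{z_j^2+1}-\frac{2(z_j^2-1)}{(z_j^2+1)^2}\Big)=\sum_j\frac4{(z_j^2+1)^2}>0 .\qedhere
\]
\end{proof}

\noindent\textbf{Examples.}
Take unit lengths. For two vertices joined by $n+1$ edges, $S_\theta=0$ and $r_e=1/(n+1)$. For $K_{a,b}$ with $a,b\geq2$, we have $r_e=(a+b-1)/(ab)$. In that case the Laplacian acts as $b\,\Id$ and $a\,\Id$ on the zero-sum functions of the two vertex classes, and the trace in \eqref{eq:var} equals $-\|\theta\|^2/(2ab)$. Hence
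\[
\|X_0\|_\vp^2=\frac{n+3}{12(n+1)}\ \text{ for }A_n,
\qquad
\|X_0\|_\vp^2=\frac{(a+2)(b+2)}{12ab}\ \text{ for }A_{a-1}\otimes A_{b-1}.
\]
The first value is the second moment per dimension found by \citet{CS}. The second is the exact sub-Gaussian constant of the error in dithered rounding of a two-way table with fixed integer margins.

Part (i) also gives moment inequalities with the Gaussian constants.

\begin{corollary}\label{cor:moments}
Let $X$ be uniform on a flow zonotope centered at the origin, and let $\Sigma=\Cov[X]$. For every $\theta$, every integer $k\geq1$ and every $M\succeq0$,
\[
\E\big[\ip{\theta}{X}^{2k}\big]\leq\frac{(2k)!}{2^kk!}\ip{\theta}{\Sigma\theta}^k,
\qquad
\Var[\ip{X}{MX}]\leq2\tr\big[(M\Sigma)^2\big].
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
Each Taylor coefficient of \eqref{eq:hadamard} is at most the corresponding coefficient of $\exp(t^2\sum_jz_j^{-2})$, which is the first inequality. Averaging its case $k=2$ over $\theta\sim\mathcal N(0,M)$ gives $\E[\ip{X}{MX}^2]\leq(\tr[M\Sigma])^2+2\tr[(M\Sigma)^2]$.
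\end{proof}

A recent preprint \citep{OpenAI} proves that a centered log-concave law with linear sub-Gaussian parameter $a$ satisfies a logarithmic Sobolev inequality with constant $Ca^2$, where $C$ is universal. Combined with that result, Theorem~\ref{thm:proxy} gives a dimension-free logarithmic Sobolev inequality for $\Sigma_h^{-1/2}X_h$ on every flow zonotope. Nothing below depends on this remark.

\section{Polytopes with the Lee--Yang property}\label{sec:converse}

For a family $v=(v_e)_{e\in E}$ spanning $\R^n$ and $\ell\in(0,\infty)^E$, write $Z(v,\ell)=\sum_e\ell_e[-v_e,v_e]$. A matrix is \emph{totally unimodular} if all its minors lie in $\{0,\pm1\}$.

\begin{theorem}\label{thm:converse}
Every polytope with the Lee--Yang property is a zonotope. Moreover, if the $v_e$ are the columns of a totally unimodular matrix with $n$ rows, rank $n$ and no zero column, then the following are equivalent.
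\begin{enumerate}
\item[(a)] The row space of the matrix is the flow space of a connected oriented graph with edge set $E$.
\item[(b)] $Z(v,\ell)$ has the Lee--Yang property for every $\ell$.
\item[(c)] $Z(v,\ell)$ has the Lee--Yang property for some $\ell$ whose coordinates are linearly independent over $\mathbb Q$.
\end{enumerate}
\end{theorem}

By \citet{McMullen} and \citet{Erdahl}, a lattice whose Voronoi cell is a zonotope is isometric to $\Z^n$ with a squared norm $\sum_e\ell_e(\theta\cdot v_e)^2$. Here $\ell_e>0$, the $v_e$ are pairwise non-parallel columns of a totally unimodular matrix, and the cell is a linear image of $Z(v,\ell)$. We call the $\ell_e$ the \emph{edge parameters} of the lattice. In case (a), the map $\theta\mapsto(\theta\cdot v_e)_e$ is an isometry onto a flow lattice. We therefore have the following consequence.

\begin{corollary}\label{cor:lattice}
If the Voronoi cell of a lattice is not a zonotope, it does not have the Lee--Yang property. If it is a zonotope and the edge parameters are linearly independent over $\mathbb Q$, it has the Lee--Yang property if and only if the lattice is isometric to a flow lattice.
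\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\textbf{Lee--Yang polytopes are zonotopes.}
Let $K$ be such a polytope, and let $K'=K\cap\{\nu\cdot x=d\}$ be a facet with outer unit normal $\nu$. Fix $\theta$, and let $g(y,t)$ be the integral of $e^{t\theta\cdot x}$ over the section $K\cap\{\nu\cdot x=d-y\}$. For $\re t>0$,
\[
st\,e^{-std}\int_Ke^{t(\theta+s\nu)\cdot x}\,dx=t\int_0^\infty e^{-ty}g(y/s,t)\,dy\ \xrightarrow[s\to+\infty]{}\ \int_{K'}e^{t\theta\cdot x}\,dx .
\]
The convergence is locally uniform in $t$, because $g$ is bounded and right-continuous at $y=0$, locally uniformly in $t$. By Hurwitz's theorem, $K'$ has the Lee--Yang property in its affine hull. By induction, so does every face.

Translate a face so that its barycenter is $0$. The moment generating function of any marginal is real on $\R$, has exponential type, has only imaginary zeros, and has derivative $0$ at the origin. Its Hadamard factorization shows that it is even. So every face is centrally symmetric, which characterizes zonotopes \citep[Section 7.3]{Ziegler}.
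\smallskip

\noindent\textbf{(a)$\Rightarrow$(b)$\Rightarrow$(c).}
Under (a), the map $x\mapsto2\sum_e\ell_ex_ev_e$ has kernel $H^\perp$. It therefore maps $Z_G$ isomorphically onto $Z(v,\ell)$, and Theorem~\ref{thm:proxy} gives (b). Note for later that the linear form $\theta$ on $\R^n$ corresponds under this map to the flow $(2\theta\cdot v_e)_e$. The second implication is trivial.
\smallskip

\noindent\textbf{(c)$\Rightarrow$(a).}
For any spanning family $v$, the zonotope $Z(v,\ell)$ is tiled by the parallelepipeds
\[
\sum_{e\notin J}\varepsilon_e(J)\ell_ev_e+\sum_{e\in J}\ell_e[-v_e,v_e],
\]
where $J$ runs over the bases in $v$ \citep{Shephard}. The signs can be taken independent of $\ell$. Indeed, choose generic heights $\eta_e$ and project the upper facets of the zonotope generated by the vectors $\ell_e(v_e,\eta_e)$. Then $\varepsilon_e(J)$ is the sign of $\eta_e-y_J\cdot v_e$, where $y_J\cdot v_f=\eta_f$ for $f\in J$.

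For $\theta\in\R^n$, put $a_e=\theta\cdot v_e$ and define an entire function of $c\in\C^E$ by
\begin{equation}\label{eq:F}
F_\theta(c)=\sum_J|\det v_J|\prod_{e\in J}\frac{\sinh(a_ec_e)}{a_e}\prod_{e\notin J}e^{\varepsilon_e(J)a_ec_e}.
\end{equation}
The tiling gives, for complex $t\neq0$,
\begin{equation}\label{eq:Fint}
\int_{Z(v,\ell)}e^{t\theta\cdot x}\,dx=(2/t)^nF_\theta(t\ell).
\end{equation}
In particular, $F_\theta$ does not depend on the tiling. Call $v$ \emph{stable} if $F_\theta(c)\neq0$ for all real $\theta$ and all $c$ with $\re c_e>0$ for every $e$. By \eqref{eq:Fint}, stability is preserved by linear isomorphisms and by multiplying the $v_e$ by nonzero scalars. It also implies the Lee--Yang property for every $\ell$.

The next three lemmas are proved in Appendix~\ref{app:converse}. The first uses the link between real-rooted exponential sums and zero-free polydiscs \citep[compare][]{ACV}. The second parallels the treatment of the half-plane property in \citet{COSW}.

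\begin{lemma}\label{lem:kronecker}
Under (c), the family $v$ is stable.
\end{lemma}

\begin{lemma}\label{lem:minor}
Stability is preserved by deleting a vector, provided the others still span. It is also preserved by contracting a nonzero vector, that is, by projecting the others along it.
\end{lemma}

\begin{lemma}\label{lem:kuratowski}
The families of oriented incidence vectors of the graphs $K_{3,3}$ and $K_5$, each taken in its linear span, are not stable.
\end{lemma}

We now use three facts of matroid theory \citep[see][]{Oxley}.
\begin{itemize}
\item The matroid of a totally unimodular matrix is cographic unless it has $M(K_5)$ or $M(K_{3,3})$ as a minor (Tutte).
\item A real representation of a graphic matroid is unique up to linear isomorphism and rescaling of the vectors (Brylawski and Lucas).
\item Two totally unimodular matrices with the same matroid have the same row space, up to signs of the coordinates (Camion).
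\end{itemize}
Every minor arises from the two operations of Lemma~\ref{lem:minor}. So the three lemmas and the first two facts show that the matroid of $v$ is cographic. By the third fact, the row space is the flow space of a connected graph up to signs, and the signs are absorbed by reversing edges. This is (a).
\end{proof}

\section{Future research directions}\label{sec:future}

Theorem~\ref{thm:converse} limits the Lee--Yang property, but it does not limit strict sub-Gaussianity. We do not know whether the uniform law on every zonotope, or on every lattice Voronoi cell, is strictly sub-Gaussian, or even whether a universal multiple of its covariance is a proxy. We also do not know whether rational independence can be removed from Corollary~\ref{cor:lattice}.

For $h\neq0$, Theorem~\ref{thm:proxy} identifies the optimal proxy in the direction $h$, and only brackets it in other directions. Truncated Gaussian vectors are not covered. With arbitrary covariance, part (i) has no analogue even on cubes: the ball of $\ell_1^4$ is a linear image of a central section of a cube, and the uniform law on a section is a limit of centered truncated Gaussians. The natural remaining case is the isotropic Gaussian truncated to $Z_G$.

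\appendix

\section{Proofs for flow zonotopes}\label{app:flow}

\begin{proof}[Proof of Lemma~\ref{lem:tiling}]
For $f:V\to\R$ with $f(o)=0$, put $(\nabla f)_e=(f(e^+)-f(e^-))/\ell_e$. These vectors form $H^\perp$. Given $x\in Z_G$, call $f$ \emph{feasible} if $s=x+\nabla f$ lies in $[-\frac12,\frac12]^E$. The feasible set is nonempty and compact. Call the arc $e^-\to e^+$ \emph{tight} if $s_e=\frac12$, and the reverse arc tight if $s_e=-\frac12$.
\smallskip

\noindent\textbf{Covering.}
Choose a feasible $f$ minimizing $\sum_uf(u)$. Let $U$ be the set of vertices from which $o$ cannot be reached along tight arcs. No tight arc leaves $U$, so subtracting a small positive constant from $f$ on $U$ preserves feasibility. By minimality, $U$ is empty. The tight arcs then contain a spanning tree $T$ directed towards $o$, which means that $s\in C_T$ and $x\in P(C_T)$.
\smallskip

\noindent\textbf{Disjointness.}
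Suppose that $x+\nabla f\in C_T$, and let $f'$ be feasible. Along each arc $u\to u'$ of $T$ directed towards $o$, tightness gives $f'(u')-f'(u)\leq f(u')-f(u)$. Summing along the path to $o$ gives $f'\geq f$. So $f$ is the least feasible function, whatever the tree.

If $x$ lies in $P(C_T)\cap P(C_{T'})$ with $T\neq T'$, it is thus the image of a single point $s\in C_T\cap C_{T'}$. For $e\in T'\setminus T$ we have $|s_e|=\frac12$, so $s$ is on the relative boundary of $C_T$. A gradient vanishing on $T$ is zero, so $P$ is injective on the affine hull of $C_T$. Hence $x$ is on the boundary of $P(C_T)$.
\smallskip

\noindent\textbf{Volumes.}
For $e\notin T$, let $\gamma_e$ be the flow supported on $T\cup\{e\}$ with value $1$ on $e$. These flows form a basis of the lattice $H\cap\Z^E$. The edge vectors of $P(C_T)$ are $P\boldsymbol 1_{e'}$ for $e'\notin T$, and $\ip{\gamma_e}{P\boldsymbol 1_{e'}}$ equals $\ell_e$ if $e=e'$ and $0$ otherwise. Taking determinants, the volume of $P(C_T)$ times the covolume of the lattice is $\prod_{e\notin T}\ell_e$.
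\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
Work in a unitary basis in which $B$ is diagonal, with entries $\ii\mu_j=\ii\tan\varphi_j$ and $|\varphi_j|<\pi/2$. In this basis $C=(c_{jk})$ is skew-Hermitian. Since $q_s$ is real,
\[
q_s=\sum_{j,k}|c_{jk}|^2\,\re\frac1{(1+\ii s\mu_j)(1+\ii s\mu_k)}\leq\sum_{j,k}|c_{jk}|^2=q_0 .
\]
Next, with the quotients extended by continuity when $\mu_j=\mu_k$,
\[
\re\int_0^1\frac{ds}{(1+\ii s\mu_j)(1+\ii s\mu_k)}=\frac{\varphi_j-\varphi_k}{\mu_j-\mu_k}
=\frac{\varphi_j-\varphi_k}{\sin(\varphi_j-\varphi_k)}\cos\varphi_j\cos\varphi_k\geq\cos\varphi_j\cos\varphi_k .
\]
Let $R=(\Id+B)^{-1/2}C(\Id+B)^{-1/2}$, with principal square roots. Since $|1+\ii\mu_j|^{-1}=\cos\varphi_j$,
\[
\tr[R^*R]=\sum_{j,k}|c_{jk}|^2\cos\varphi_j\cos\varphi_k\leq\int_0^1q_s\,ds .
\]
We have $\det(\Id+R)=\det(\Id+B+C)/\det(\Id+B)>0$, and $\tr R=\tr[(\Id+B)^{-1}C]$ is real. Apply $\ln\det M\leq\tr[M-\Id]$ to the positive definite matrix $M=(\Id+R)^*(\Id+R)$. This gives Carleman's inequality
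\[
\ln\det(\Id+R)\leq\tr R+\tfrac12\tr[R^*R],
\]
and the lemma follows.
\end{proof}

\section{Proofs for polytopes with the Lee--Yang property}\label{app:converse}

We use Hurwitz's theorem in several variables: on a connected open set, a locally uniform limit of zero-free holomorphic functions is zero-free or identically zero. A function $F_\theta$ is never identically zero, since it is positive on $(0,\infty)^E$.

\begin{proof}[Proof of Lemma~\ref{lem:kronecker}]
By Hurwitz's theorem, it suffices to treat the dense set of rational $\theta$ for which all $a_e\neq0$. The numbers $\lambda_e=2|a_e|\ell_e$ are then linearly independent over $\mathbb Q$. By \eqref{eq:F}, there is a polynomial $Q$ with
\[
F_\theta(c)=e^{\sum_e|a_e|c_e}\,Q\big((e^{-2|a_e|c_e})_e\big).
\]
We must show that $Q$ has no zero in the open unit polydisc.

Let $x^*$ be the vertex of $Z=Z(v,\ell)$ that maximizes $\theta\cdot x$. For $t>0$, formula \eqref{eq:Fint} gives
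\[
2^nQ\big((e^{-\lambda_et})_e\big)=\int_{t(Z-x^*)}e^{\theta\cdot x}\,dx .
\]
The right side is positive and nondecreasing in $t$. Letting $t\to\infty$ shows that $Q(0)>0$.

By (c), the function $t\mapsto Q((e^{-\lambda_et})_e)$ is zero-free for $\re t>0$. Given unit complex numbers $\omega_e$, Kronecker's theorem provides real $y_k$ such that $e^{-\ii\lambda_ey_k}\to\omega_e$ for all $e$. Replace $t$ by $t+\ii y_k$ and pass to the limit. The function $t\mapsto Q((\omega_ee^{-\lambda_et})_e)$ tends to $Q(0)\neq0$ as $t\to+\infty$, so it too is zero-free for $\re t>0$. Thus $Q$ has no zero on any of the tori $\mathbb T_t=\{|z_e|=e^{-\lambda_et}\text{ for all }e\}$, $t>0$.

Let $\mathbb D_t$ be the closed polydisc with the same radii. The set of $t>0$ for which $Q$ is zero-free on $\mathbb D_t$ is open and contains all large $t$. For such $t$, the maximum principle for $1/Q$ gives $\min_{\mathbb D_t}|Q|=\min_{\mathbb T_t}|Q|$. Both sides are continuous in $t$, and the right side is always positive. So the set is also closed in $(0,\infty)$, and it is all of $(0,\infty)$. The polydiscs $\mathbb D_t$ exhaust the open unit polydisc.
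\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minor}]
Setting $c_e=0$ in \eqref{eq:F} gives the function associated with the family without $v_e$. So deletion follows from Hurwitz's theorem as $c_e\downarrow0$.

For contraction, take $\theta\perp v_e$. Let $Z'$ be the sum of the other segments, and let $Z''$ be its orthogonal projection along $v_e$. Adding $c_e[-v_e,v_e]$ lengthens each chord of $Z'$ in the direction $v_e$ by $2c_e|v_e|$. This increases the integral of $e^{\theta\cdot x}$ by $2c_e|v_e|\int_{Z''}e^{\theta\cdot x}\,dx$. By \eqref{eq:Fint} and analytic continuation, $F_\theta$ is affine in $c_e$, and its slope is $|v_e|$ times the function of the contracted family. Apply Hurwitz's theorem to $F_\theta/c_e$ as $c_e\to+\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kuratowski}]
\textbf{Case $K_{3,3}$.}
With equal lengths, the zonotope is affinely equivalent to the set $Z$ of pairs $(p,p')$ of row and column sums of $3\times3$ matrices with entries in $[0,1]$. Let $y$ be the total sum, and use the coordinates $(p_1,p_2,p'_1,p'_2,y)$. The tiling consists of $81$ parallelepipeds of unit volume, one for each spanning tree. Every generator raises $y$ by $1$, and each tile starts at an integer level between $0$ and $4$. Hence
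\begin{equation}\label{eq:k33}
\int_Ze^{-ty}=t^{-5}(1-z)^5f(z),\qquad z=e^{-t},
\end{equation}
for a polynomial $f=f_0+\dots+f_4z^4$ with $f(1)=81$. The symmetry $y\mapsto9-y$ gives $f_k=f_{4-k}$. Write $(1-z)^5f(z)=\sum_kg_kz^k$. Inverting the Laplace transform, the section at level $y$ has volume $\sum_kg_k(y-k)_+^4/24$.

By the max-flow min-cut theorem, nonnegative vectors $p,p'$ with common sum $y$ belong to $Z$ exactly when
\[
\sum_{i\in I}p_i+\sum_{j\in I'}p'_j-y\leq|I|\,|I'|\quad\text{for all }I,I'\subset\{1,2,3\}.
\]
For $y\leq2$, only the constraints with $|I|=|I'|=1$ can fail. The section is then a product of two triangles, of volume $y^4/4$, with the nine corners $\{(y-p_i)+(y-p'_j)<y-1\}$ removed. Each corner has volume $(y-1)_+^4/24$. The corners are disjoint, because $(y-p_i)+(y-p_{i'})\geq y\geq2(y-1)$ for $i\neq i'$, and likewise for columns. Thus $g_0=6$ and $g_1=-9$. This gives $f_0=6$, $f_1=21$, and then $f_2=27$:
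\[
f(z)=6+21z+27z^2+21z^3+6z^4=3(2z+1)(z+2)(z^2+z+1).
\]
So \eqref{eq:k33} vanishes at $t=\ln2+\ii\pi$. The Lee--Yang property fails, and hence so does stability.
\smallskip

\noindent\textbf{Case $K_5$.}
Label the vertices $0,\dots,4$, and choose $\theta$ so that $a_{ij}=j-i$ on the edge $ij$, $i<j$. By \eqref{eq:F},
\[
F_\theta(c)=\Psi(x)\prod_e\frac{\sinh(a_ec_e)}{a_e},\qquad
\Psi(x)=\sum_J\prod_{e\notin J}\big(x_e+\varepsilon_e(J)a_e\big),\qquad x_e=a_e\coth(a_ec_e),
\]
where $J$ runs over the spanning trees. As $c_e$ ranges over the right half-plane, $x_e$ ranges over the right half-plane without the point $|a_e|$. Stability would therefore make $\Psi$ zero-free on the product of these punctured half-planes.

The polynomial $\Psi$ is homogeneous of degree $6$ in $(x,a)$. It is unchanged by $a\mapsto-a$, because the zonotope is centrally symmetric. Hence $\Psi(-x)=\Psi(x)$. Its total degree in the four variables $\xi_k\coloneqq x_{0k}$ is at most $3$, because every spanning tree contains an edge at $0$. When the six other variables are set to zero, $\Psi$ thus reduces to a constant plus a multi-affine quadratic form $q(\xi)$.

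Let $\{i,j,k,l\}=\{1,2,3,4\}$. The coefficient of $\xi_k\xi_l$ in $q$ is the value at $x=0$ of the analogous polynomial for $K_5$ without the edges $0k$ and $0l$. That graph is planar, with faces $0ij$, $ijk$, $ikl$, $jkl$ and $0ilj$. Apply Theorem~\ref{thm:mgf} to its dual graph, rooted at the last face, with lengths $c_e>0$ and the flow $2a$. Comparison with \eqref{eq:Fint} shows that the polynomial equals $\det(\sum_ex_eb_eb_e^\top+S_{2a})$ for $x_e>|a_e|$, and so identically. Its value at $0$ is the squared Pfaffian of the $4\times4$ matrix $S_{2a}$.

Apart from the root, the face $0ij$ is adjacent only to $ijk$, across the edge $ij$. The two remaining faces are adjacent across $kl$. The Pfaffian is therefore $\pm(i-j)(k-l)$, and
\[
q(\xi)=(\xi_1\xi_2+\xi_3\xi_4)+16(\xi_1\xi_3+\xi_2\xi_4)+9(\xi_1\xi_4+\xi_2\xi_3).
\]

Now evaluate $s^{-2}\Psi$ at $x_{0k}=s\xi_k$, with the six other variables equal to $s^{-2}$. As $s\to+\infty$, this converges locally uniformly to $q(\xi)$. On compact subsets of $\{\re\xi_k>0\text{ for all }k\}$, the punctures are avoided for large $s$. Stability and Hurwitz's theorem would thus make $q$ zero-free on that set. But
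\[
q(e^{\ii\varphi},e^{-\ii\varphi},e^{\ii\varphi},e^{-\ii\varphi})=32\cos2\varphi+20
\]
vanishes for some $\varphi\in(0,\pi/2)$, a contradiction.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Alon et~al.(2024)]{ACV}
Alon, L., Cohen, A., and Vinzant, C. (2024). Every real-rooted exponential polynomial is the restriction of a Lee--Yang polynomial. \emph{J. Funct. Anal.}, 286.

\bibitem[An et~al.(2014)]{ABKS}
An, Y., Baker, M., Kuperberg, G., and Shokrieh, F. (2014). Canonical representatives for divisor classes on tropical curves and the matrix-tree theorem. \emph{Forum Math. Sigma}, 2.

\bibitem[Arbel et~al.(2020)]{AMN}
Arbel, J., Marchal, O., and Nguyen, H.~D. (2020). On strict sub-Gaussianity, optimal proxy variance and symmetry for bounded random variables. \emph{ESAIM Probab. Stat.}, 24.

\bibitem[Bacher et~al.(1997)]{BHN}
Bacher, R., de~la Harpe, P., and Nagnibeda, T. (1997). The lattice of integral flows and the lattice of integral cuts on a finite graph. \emph{Bull. Soc. Math. France}, 125.

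\bibitem[Barreto et~al.(2024)]{BMA}
Barreto, M., Marchal, O., and Arbel, J. (2024). Optimal sub-Gaussian variance proxy for truncated Gaussian and exponential random variables. arXiv:2403.08628.

\bibitem[Barthe et~al.(2005)]{BGMN}
Barthe, F., Gu\'edon, O., Mendelson, S., and Naor, A. (2005). A probabilistic approach to the geometry of the $\ell_p^n$-ball. \emph{Ann. Probab.}, 33.

\bibitem[Bobkov et~al.(2024)]{BCG}
Bobkov, S.~G., Chistyakov, G.~P., and G\"otze, F. (2024). Strictly subgaussian probability distributions. \emph{Electron. J. Probab.}, 29.

\bibitem[Brannetti et~al.(2011)]{BMV}
Brannetti, S., Melo, M., and Viviani, F. (2011). On the tropical Torelli map. \emph{Adv. Math.}, 226.

\bibitem[Choe et~al.(2004)]{COSW}
Choe, Y.-B., Oxley, J.~G., Sokal, A.~D., and Wagner, D.~G. (2004). Homogeneous multivariate polynomials with the half-plane property. \emph{Adv. Appl. Math.}, 32.

\bibitem[Conway and Sloane(1982)]{CS}
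Conway, J.~H. and Sloane, N.~J.~A. (1982). Voronoi regions of lattices, second moments of polytopes, and quantization. \emph{IEEE Trans. Inform. Theory}, 28.

\bibitem[de~Jong and Shokrieh(2023)]{dJS}
de~Jong, R. and Shokrieh, F. (2023). Tropical moments of tropical Jacobians. \emph{Canad. J. Math.}, 75.

\bibitem[Erdahl(1999)]{Erdahl}
Erdahl, R.~M. (1999). Zonotopes, dicings, and Voronoi's conjecture on parallelohedra. \emph{European J. Combin.}, 20.

\bibitem[K\'alm\'an et~al.(preprint)]{KMP}
K\'alm\'an, T., M\'esz\'aros, K., and Postnikov, A. Trapezoidal property of the generalized Alexander polynomial. Preprint.

\bibitem[Kearns and Saul(1998)]{KS}
Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. In \emph{Proc. 14th Conference on Uncertainty in Artificial Intelligence}.

\bibitem[Klartag and Milman(2008)]{KM}
Klartag, B. and Milman, E. (2008). On volume distribution in 2-convex bodies. \emph{Israel J. Math.}, 164.

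\bibitem[Marchal and Arbel(2017)]{MA}
Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electron. Commun. Probab.}, 22.

\bibitem[McMullen(1975)]{McMullen}
McMullen, P. (1975). Space tiling zonotopes. \emph{Mathematika}, 22.

\bibitem[Murasugi and Stoimenow(2003)]{MS}
Murasugi, K. and Stoimenow, A. (2003). The Alexander polynomial of planar even valence graphs. \emph{Adv. Appl. Math.}, 31.

\bibitem[Newman(1975)]{Newman}
Newman, C.~M. (1975). Inequalities for Ising models and field theories which obey the Lee--Yang theorem. \emph{Comm. Math. Phys.}, 41.

\bibitem[OpenAI(2026)]{OpenAI}
OpenAI (2026). A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures. Preprint, \texttt{github.com/openai/math}.

\bibitem[Oxley(2011)]{Oxley}
Oxley, J. (2011). \emph{Matroid Theory}, second edition. Oxford University Press.

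\bibitem[Paouris(2003)]{Paouris}
Paouris, G. (2003). $\Psi_2$-estimates for linear functionals on zonoids. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807. Springer.

\bibitem[P\'olya(1918)]{Polya}
P\'olya, G. (1918). \"Uber die Nullstellen gewisser ganzer Funktionen. \emph{Math. Z.}, 2.

\bibitem[Shephard(1974)]{Shephard}
Shephard, G.~C. (1974). Combinatorial properties of associated zonotopes. \emph{Canad. J. Math.}, 26.

\bibitem[Tutte(1948)]{Tutte48}
Tutte, W.~T. (1948). The dissection of equilateral triangles into equilateral triangles. \emph{Proc. Cambridge Philos. Soc.}, 44.

\bibitem[Zamir(2014)]{Zamir}
Zamir, R. (2014). \emph{Lattice Coding for Signals and Networks}. Cambridge University Press.

\bibitem[Ziegler(1995)]{Ziegler}
Ziegler, G.~M. (1995). \emph{Lectures on Polytopes}. Springer.

\end{thebibliography}

\end{document}
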